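# Duelling Bandits with Weak Regret against Adversarial Rankings: The Minimax Regret is $\Theta(K\log\log K)$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the duelling bandits problem, a learner presents two of $K$ actions and is told only which of them wins. Weak regret charges the learner for the better of the two. In stochastic environments this is known to permit regret that does not grow with the time horizon $T$. In adversarial environments, the bound of Hilgendorf (2018) against the Borda winner is $O(\sqrt{KT\log K})$.

We show that the growth in $T$ is caused entirely by cycles within individual rounds. If every round is a ranking of the actions, chosen arbitrarily by an adversary, the minimax weak Borda regret is $\Theta(K\log\log K)$ for all $T\ge K^2$. We also determine its order for every shorter horizon. The result assumes no gap, no stationarity and no Condorcet winner, and the feedback remains one duel per round.

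The same algorithm handles arbitrary outcome matrices. If $C$ outcomes must be reversed to turn all rounds into rankings, its regret is $\widetilde O(K+\sqrt{C/K})$ without knowledge of $C$ or $T$, which is optimal up to logarithmic factors in $K$. Strong regret remains $\Omega(K^{1/3}T^{2/3})$ even for rankings. Finally, we bound the weak von-Neumann regret for rankings by $16K^2$.

## 1 Introduction

Users often compare two options more reliably than they rate one. The duelling bandits problem models learning from such comparisons. Yue et al. (2012) distinguished strong regret, which counts both actions presented, from weak regret, which counts only the better one. Weak regret is appropriate when the user takes the preferred option and ignores the other.

This distinction matters greatly in the stochastic setting. With a Condorcet winner, strong regret grows logarithmically in $T$, whereas weak regret can be bounded by a constant depending on the gaps (Chen and Frazier, 2017).

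Hilgendorf (2018) began the study of weak regret in the adversarial setting. His algorithm `Exp3+UnifK-1` has weak regret $O(\sqrt{KT\log K})$ against the Borda winner. He points out that it is a generic reduction to ordinary bandits and is not tailored to weak regret. This leaves the question of how much weak regret can help against an adversary, and in particular whether the dependence on $T$ can disappear.

We answer this question with the same protocol, feedback and regret. The decisive quantity is the number $C$ of individual outcomes that must be reversed to make every round transitive. The case $C=0$ describes a stream of users who each have a ranking of the actions. The rankings of different users may be unrelated, and their majority relation may have cycles. Our results are as follows.

1. One algorithm, which knows neither $C$ nor $T$, has weak regret
$$O\Big(K\log\log K+(C\log^2K)^{1/3}+\sqrt{C\log K/K}\Big)$$
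on every sequence (Theorem 5.1). Its regret is also never more than $O(\sqrt{KT\log K})$.
2. For rankings, the iterated logarithm is necessary. We determine the minimax weak regret up to absolute constants for all $K\ge3$ and all $T$ (Theorem 5.2).
3. The term $\sqrt{C/K}$ is necessary (Theorem 5.3).
4. Rankings do not reduce the strong regret (Theorem 5.4).
5. For rankings, the weak regret against the von-Neumann winner is also bounded independently of $T$ (Theorem 5.5).

| Outcome matrices | Strong Borda regret | Weak Borda regret |
|---|---|---|
| Arbitrary | $\widetilde\Theta(K^{1/3}T^{2/3})$, Saha et al. (2021) | $O(\sqrt{KT\log K})$, Hilgendorf (2018) |
| Within $C$ reversals of rankings | $\Omega(K^{1/3}T^{2/3})$, **this work** | $\widetilde\Theta(K+\sqrt{C/K})$, **this work** |
| Rankings | $\Omega(K^{1/3}T^{2/3})$, **this work** | $\Theta(K\log\log K)$, **this work** |

*Table 1: Minimax regret in the adversarial setting, for $T\ge K^2$ and $C\le K^2T/4$.*

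Section 2 reviews prior work and Section 3 defines the problem. Section 4 describes the algorithms, which are analysed in Section 5 together with the lower bounds. Section 6 discusses limitations.

## 2 Prior Work

### 2.1 Multi-Armed Bandit Problem

**Implicit normalisation.** Our algorithms are implicitly normalised forecasters in the sense of Audibert and Bubeck (2009). We borrow three further devices:

- barrier regularisers (Foster et al., 2016);
- sums of several regularisers (Bubeck et al., 2018);
- suspending arms of very small weight (Allenberg et al., 2006).

Our additions are a doubly logarithmic barrier and a rule that tests light arms much less often than their weight would suggest.

**The better of two actions.** Bhaskara et al. (2023) showed that taking the better of two samples can pay for the stability term of an online learning algorithm. They obtained regret independent of $T$ when the entire loss vector is revealed after each round, and asked whether $\sqrt T$ can be improved for adversarial bandits. We use the same principle. In our setting, however, no loss value is ever revealed, and a duel between two good arms does not identify which has the smaller cumulative Borda loss.

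### 2.2 Duelling Bandits Problem

**Utility-based setting.** Ailon et al. (2014) and Gajane et al. (2015) measure regret in hidden utilities under a linear link function. Liu et al. (2026) study regret in hidden utilities when rankings are observed. Our losses are determined by the outcomes themselves.

**Condorcet winner.** Bounds on the weak regret that are independent of $T$ are given by Chen and Frazier (2017), Saad et al. (2024) and Wang and Ding (2026). They assume stationary preferences with a Condorcet winner and depend on the gaps of the instance.

**Borda winner.** `Exp3+UnifK-1` (Hilgendorf, 2018), the closest earlier work, lets `Exp3` choose one arm and estimates its loss against a uniformly random opponent. We keep this way of estimating losses.

Saha et al. (2021) showed that the adversarial strong regret is $\widetilde\Theta(K^{1/3}T^{2/3})$ and asked whether utility-based preferences permit a better rate. Akash et al. (2026) treat stochastic and adversarial preferences simultaneously for comparisons of several arms.

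**Von-Neumann winner.** Dudík et al. (2015) introduced this notion and obtained $\widetilde O(\sqrt{KT})$ regret. Our second algorithm uses Tsallis weights with a separate exploration distribution, as do Rouyer and Seldin (2020).

## 3 Definitions

We follow the framework of Hilgendorf (2018). There are $K\ge3$ arms, indexed by $[K]=\{1,\dots,K\}$. The environment fixes skew-symmetric outcome matrices $\mathbf M^1,\dots,\mathbf M^T$ with off-diagonal entries in $\{-1,1\}$. Here $M^t_{ij}=1$ means that $i$ beats $j$ in round $t$. In each round the learner picks $A_t,B_t\in[K]$, possibly equal, and observes only $Y_t=M^t_{A_tB_t}$.

All logarithms are natural, and $O$, $\Omega$ and $\Theta$ hide absolute constants. For a vector $q$ and a set $S$ we write $q(S)=\sum_{i\in S}q_i$.

### 3.1 Generation of Outcomes

A transitive outcome matrix is called a *ranking*. The *rank* of an arm is the number of arms that beat it. In a ranking, each of the values $0,\dots,K-1$ occurs exactly once.

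Let $c_t$ be the smallest number of pairs whose outcome must be reversed to turn $\mathbf M^t$ into a ranking (Slater, 1961). The *intransitivity* of the sequence is
$$C=\sum_{t=1}^Tc_t .$$
Any ranking or its reverse agrees with $\mathbf M^t$ on at least half of the pairs, so $C\le K^2T/4$.

### 3.2 Notions of Regret

The Borda loss of arm $i$ is its probability of losing to a uniformly random arm:
$$\ell_t^i=\frac1K\,\big|\{j:M^t_{ji}=1\}\big|.$$
The definition in Hilgendorf (2018) exceeds this by $1/(2K)$, which cancels in the regret. The weak and strong regret are
$$R_W(T)=\sum_{t=1}^T\min\{\ell_t^{A_t},\ell_t^{B_t}\}-\min_a\sum_{t=1}^T\ell_t^a,\qquad R_S(T)=\sum_{t=1}^T\frac{\ell_t^{A_t}+\ell_t^{B_t}}2-\min_a\sum_{t=1}^T\ell_t^a .$$

A von-Neumann winner is a distribution $\mathbf u$ for which every coordinate of $\mathbf u^\top\sum_t\mathbf M^t$ is non-negative. The corresponding weak regret is
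$$R_W^V(T)=\sum_{t=1}^T\min\big\{[\mathbf u^\top\mathbf M^t]_{A_t},\,[\mathbf u^\top\mathbf M^t]_{B_t}\big\}.$$

## 4 Algorithms

### 4.1 `LogLog+Mix` (Main Contribution)

A ranking offers the learner two savings. Pairing an arm of loss $m$ with a uniformly random opponent saves about $m^2/2$. Moreover, distinct arms have distinct ranks, so the better of two draws from a spread-out distribution is better than one draw. These savings will pay for estimating the losses of the competitive arms.

They do not pay for re-examining discarded arms, which costs a constant per arm each time. With a logarithmic barrier, each failed test shrinks an arm's weight by a constant factor. Our algorithm instead raises a very small scaled weight to a power greater than one. About $\log\log K$ failed tests then make the weight negligible.

Let $\kappa$ be a large absolute constant, fixed in the proof. The algorithm has a parameter $H\in[1,K]$ with default value $H=K$. Smaller values serve only to sharpen the bound when $T<K^2$. Put
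$$\lambda=1+\log K,\qquad \zeta=\frac1{\kappa H},\qquad N_0=K\log\log\frac e{\zeta^2}\ \ge K .$$

The algorithm runs in stages, each with a scale $N\ge N_0$. Given $N$, define the continuous decreasing function
$$h(x)=h_0(x)+\frac1{\lambda x}+\frac1N,\qquad h_0(x)=\begin{cases}\dfrac1{x^2\log(e/x)}&0<x\le1,\\[2mm] x^{-4/3}&x\ge1.\end{cases}$$
Since $\int_0^1h=\infty$, the equation $g=\kappa N\int_{Nf(g)}^Nh(y)\,dy$ defines a decreasing bijection $f:[0,\infty)\to(0,1]$. Let $F(g)=\int_0^gf$. If $g<g'$, $x=Nf(g)$ and $x'=Nf(g')$, substitution gives
$$g'-g=\kappa N\int_{x'}^xh(y)\,dy,\qquad F(g')-F(g)=\kappa\int_{x'}^xy\,h(y)\,dy. \tag{4.1}$$

> **Algorithm 1: `LogLog+Mix`**
>
> Set $N=N_0$, $U=0$, and $\widetilde L(i)=0$ for all $i$. In each round:
>
> 1. Find the unique $\nu<\min_i\widetilde L(i)$ with $\sum_if(\widetilde L(i)-\nu)=1$. Put $g_i=\widetilde L(i)-\nu$, $p_i=f(g_i)$ and $x_i=Np_i$.
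> 2. Call $i$ *active* if $x_i\ge\zeta$. Let $\pi$ be $p$ conditioned on the active arms, and put $q_i=\frac1{32}\pi_i\min\{1,x_i^{1/8}\}$.
> 3. Put $v_i=q_i\big(F(g_i+1/q_i)-F(g_i)\big)$ for active arms and $v_i=0$ otherwise. Put $W=1-\sum_iv_i$.
> 4. Draw $A\sim\pi$. With probability $q_A/\pi_A$ the round is a *test*, and $B$ is drawn uniformly from $[K]$. Otherwise draw $B\sim\pi$. Play $(A,B)$.
> 5. If the round is a test and $A$ loses, add $1/q_A$ to $\widetilde L(A)$ and add $W$ to $U$.
> 6. If $U\ge9\kappa N$, start a new stage: double $N$ and reset $U$ and $\widetilde L$ to zero.

Arm $i$ is tested with probability $q_i$. The number $v_i$ is the part of its weight that the potential argument accounts for. The remainder $W$ has to be paid for by the savings. All computations are one-dimensional integrations and root searches.

### 4.2 `Tsallis+Mix`

The second algorithm addresses the von-Neumann winner. It slightly discounts the wins of the second arm, because an arm causes no regret in a round in which it is presented.

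> **Algorithm 2: `Tsallis+Mix`**
>
> Set $\eta=1/(8K^{3/2})$ and $\widetilde L(i)=0$ for all $i$. In each round:
>
> 1. Find $\nu<\min_i\widetilde L(i)$ such that the weights $p_i=(\eta(\widetilde L(i)-\nu))^{-2}$ sum to one. Put $q_i=\frac12(p_i+\frac1K)$.
> 2. Draw $A\sim p$ and $B\sim q$ independently, and play $(A,B)$.
> 3. If $A$ wins, add $1/q_B$ to $\widetilde L(B)$. If $B$ wins, subtract $(1-\frac1{2K})/q_B$ from $\widetilde L(B)$.

## 5 Theoretical Results

### 5.1 Weak Borda Regret for Arbitrary Outcomes

**Theorem 5.1.** *For a suitable absolute constant $\kappa$, Algorithm 1 satisfies, for every $T$ and every sequence of outcome matrices with intransitivity $C$,*
$$\mathbb E[R_W(T)]=O\left(K\log\log(16+H)+(C\lambda^2)^{1/3}+\sqrt{\frac{C\lambda}K}+\mathbb 1(H<K)\,\frac TH\right).$$

For $H=K$ the last term vanishes. The second term is a weighted geometric mean of $K\lambda$ and the third, so the bound is $O(K\log K+\sqrt{C\log K/K})$. Together with $R_W(T)\le T$ and $C\le K^2T/4$, this recovers $O(\sqrt{KT\log K})$.

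*Proof.* We omit the round index when discussing a single round. Let $\rho(x)=\min\{x^{9/8},x\}$, and let $\varepsilon$ be the total $p$-weight of the inactive arms. Then $\varepsilon\le K\zeta/N\le\zeta$. Every active arm has $p_i=(1-\varepsilon)\pi_i$, and therefore
$$\frac{\rho(x_i)}{32}\le Nq_i\le\frac{\rho(x_i)}{16}. \tag{5.1}$$
For active arms put $z_i=1/(4\rho(x_i)h(x_i))$. Appendix A verifies the following properties of the update.

**Lemma 5.1.** *If $\kappa>512$, the following hold in every round.*

*(a) $8q_i\le v_i\le\pi_i$ for all $i$.*

*(b) $q(S)\ge\pi(S)^{9/8}/96$ for all $S\subseteq[K]$. In particular, $q(S)\ge1/256$ if $\pi(S)\ge1/2$.*

*(c) $W\le\varepsilon+\frac{128}{\kappa N}\sum_{i\text{ active}}z_i\le257/\kappa$.*

*(d) The weights computed from $\widetilde L$, before and after the update, satisfy $x_i\ge\zeta^2$ for all $i$.*

**The potential.** Within a stage, define
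$$\Phi(\widetilde L)=\max_{\nu\le\min_i\widetilde L(i)}\Big\{\nu+\sum_iF(\widetilde L(i)-\nu)\Big\}.$$
The expression is concave in $\nu$, and its derivative vanishes at the value chosen by the algorithm. That value remains feasible after an update. Hence an update of arm $i$ increases $\Phi$ by at least $v_i/q_i$. Such an update has probability $q_i\ell^i$, so the expected increase of $\Phi$ in one round is at least $\sum_iv_i\ell^i$.

At the start of the stage, all $g_i$ equal the number $g_0$ with $f(g_0)=1/K$, and $\nu=-g_0$. Let $a^*$ be the Borda winner. At any later time in the stage, $\nu\le\widetilde L(a^*)$. By Lemma 5.1(d) and (4.1),
$$\Phi(\widetilde L)-\Phi(0)\le\widetilde L(a^*)+g_0+\kappa K\int_{\zeta^2}^{N/K}y\,h(y)\,dy .$$
Since $N\ge N_0\ge K$, we have $g_0=\kappa N\int_{N/K}^Nh\le\kappa N(3+1+1)$ and
$$K\int_{\zeta^2}^{N/K}y\,h(y)\,dy\le K\log\log\frac e{\zeta^2}+\frac{3K}2\Big(\frac NK\Big)^{2/3}+\frac N\lambda+\frac N{2K}\le4N .$$
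Thus $\Phi$ increases by at most $\widetilde L(a^*)+9\kappa N$ during the stage.

The expected increment of $\widetilde L(a^*)$ in round $t$ is $\ell_t^{a^*}$ if $a^*$ is active and zero otherwise. Write $N_k=2^kN_0$ for the scale of stage $k\ge0$, and put
$$\Delta_t=\mathbb E\big[\min\{\ell_t^{A_t},\ell_t^{B_t}\}\,\big|\,\mathcal H_{t-1}\big]-\sum_iv_{t,i}\,\ell_t^i,$$
where $\mathcal H_{t-1}$ is the history, including the learner's randomisation. Summing over the stages yields
$$\mathbb E[R_W(T)]\le\mathbb E\Big[\sum_{t=1}^T\Delta_t+9\kappa\sum_{k\text{ started}}N_k\Big]. \tag{5.2}$$

**The savings in one round.** Choose a median $m$ among the values $\ell^i$, so that $\pi(\{i:\ell^i>m\})\le\frac12\le\pi(\{i:\ell^i\ge m\})$. Define
$$\sigma=\frac1K\sum_j(m-\ell^j)_++\sum_iq_i\,|\ell^i-m| .$$
For $s\ge0$, let $S=S_s=\{i:\ell^i>s\}$. Then
$$\Delta=\int_0^\infty\big(\Pr[A,B\in S]-v(S)\big)\,ds,\qquad \Pr[A,B\in S]=q(S)\frac{|S|}K+\big(\pi(S)-q(S)\big)\pi(S).$$
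Lemma 5.1(a) gives $v(S)\ge\pi(S)-W$. We assume $\kappa\ge72\cdot257$, so that $W\le1/72$.

Suppose first that $s\ge m$, so that $\pi(S)\le\frac12$. We claim that $\pi(S)^2\le\frac34v(S)$.

- If $\pi(S)\ge3W$, then $\frac34v(S)\ge\frac12\pi(S)\ge\pi(S)^2$.
- Otherwise $\pi(S)\le1/24$, and so $\pi(S)^{7/8}\le1/16$. Lemma 5.1(a) and (b) give $\frac34v(S)\ge\pi(S)^{9/8}/16\ge\pi(S)^2$.

Using $v(S)\ge8q(S)$, we obtain
$$\Pr[A,B\in S]-v(S)\le q(S)+\pi(S)^2-v(S)\le-q(S).$$

Suppose next that $s<m$, so that $\pi(S)\ge\frac12$. By Lemma 5.1(b) and $q\le\pi/32$,
$$\Pr[A,B\in S]=\pi(S)-q(S)\frac{|S^c|}K-\big(\pi(S)-q(S)\big)\pi(S^c)\le v(S)+W-\frac{|S^c|}{256K}-q(S^c).$$
Integrating the two bounds over $s$ gives
$$\Delta\le Wm-\frac\sigma{256}. \tag{5.3}$$

The next lemma is the only place where transitivity is used. Its proof is in Appendix B.

**Lemma 5.2.** *There is an absolute constant $b$, independent of $\kappa>512$, such that in every round*
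$$Wm\le\frac b\kappa(\sigma+\xi),\qquad\text{where}\quad\xi=c_t\Big(\frac{\lambda^2}{N^2}+\frac\lambda{NK}\Big)+\frac{\mathbb 1(H<K)}H .$$

We now fix $\kappa=256(3b+514)$, which meets the earlier requirements. Let $u=W\sum_iq_i\ell^i$ be the expected increment of the counter $U$. By Lemma 5.1(b) and the definition of $\sigma$,
$$\frac m{256}\le\sum_iq_i\ell^i\le m+\sigma .$$
Combining this with (5.3), Lemma 5.1(c) and Lemma 5.2 gives two bounds:
$$\Delta\le256\,u,\qquad \Delta+2u\le3Wm+2W\sigma-\frac\sigma{256}\le\xi . \tag{5.4}$$

**Summing over the stages.** Let
$$N^*=\max\big\{N_0,\ (C\lambda^2)^{1/3},\ \sqrt{C\lambda/K}\big\},$$
and let $k^*$ be the first index with $N_{k^*}\ge N^*$. Then $\sum_{k\le k^*}N_k\le4N^*$.

Let $U_k$ be the final value of the counter in stage $k$, with $U_k=0$ if that stage is not started. The stage of round $t$ is determined by $\mathcal H_{t-1}$, so the sum of $u_t$ over stage $k$ has expectation $\mathbb E[U_k]$.

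For stages $k<k^*$ we use the first bound in (5.4). Since $U_k\le9\kappa N_k+1$, these stages contribute $O(N^*)$ to $\mathbb E\sum_t\Delta_t$.

For stages $k\ge k^*$ we use the second bound. Here $N\ge N^*$, so these stages contribute at most
$$2N^*+\mathbb 1(H<K)\frac TH-2\,\mathbb E\sum_{k\ge k^*}U_k .$$
If stage $k+1$ is started, then $2U_k\ge18\kappa N_k=9\kappa N_{k+1}$. The negative term therefore cancels all terms $9\kappa N_k$ with $k>k^*$ in (5.2). The remaining ones sum to $O(N^*)$. Finally, $N_0=O(K\log\log(16+H))$. ∎

### 5.2 Minimax Weak Regret for Rankings

Our lower bounds draw the outcome matrices independently across rounds. A lower bound on the expected regret for such a random sequence implies the same bound for some fixed sequence.

**Theorem 5.2.** *For all $K\ge3$ and $T\ge1$,*
$$\inf_{\text{learners}}\ \max_{\text{sequences of rankings}}\mathbb E[R_W(T)]=\Theta\Big(\min\Big\{T,\ K\log\log\big(16+\min\{K,T/K\}\big)\Big\}\Big).$$
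*In particular, the minimax weak regret is $\Theta(K\log\log K)$ for all $T\ge K^2$.*

*Proof.* Put $H=\min\{K,T/K\}$. The upper bound follows from $R_W(T)\le T$ and, for $T\ge K$, from Theorem 5.1 with $C=0$.

For the lower bound we use the following fact. Among $n$ arms in uniformly random order, the better of two given arms is beaten by at least $(n-2)/3$ of them in expectation.

**A bound of order $\min\{T,K\}$.** Draw an arm $j$ uniformly. In every round, rank $j$ first and order the other arms at random. Until $j$ is played, all duels between distinct arms are fair coin flips. Hence $j$ is absent from the first $t$ pairs with probability at least $1-2t/K$. A pair without $j$ has expected regret at least $1/3$. Summing over $t\le\min\{T,K/3\}$ gives $\Omega(\min\{T,K\})$. This proves the theorem when $H<2^{20}$, so assume $H\ge2^{20}$.

**Phases.** For an integer $P\ge1$, put $\mu_1=2^{10}P$ and $\mu_{k+1}=\mu_k^3$. Take the largest $P$ for which $\mu_P^2\le H$. Then $P=\Omega(\log\log H)$. With $n=K-1$, define for $k\le P$
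$$r_k=\lceil n/\mu_k\rceil,\qquad \alpha_k=\frac{r_k}n\in\Big[\frac1{\mu_k},\frac2{\mu_k}\Big],\qquad \tau_k=\frac{K\mu_k^2}{2^{10}} .$$
Phase $k$ lasts $\tau_k$ rounds. The phases fit into the horizon because $\sum_k\tau_k\le2\tau_P\le T$. Also $16/K\le\alpha_k\le1/8$.

**The base environment.** Call arm 1 the *leader*. In each round of phase $k$ the leader has rank $r_k$, and the other arms fill the remaining ranks uniformly at random. After phase $P$ the leader is ranked first. Write $\mathbb E_0$ for expectation in this environment. Let $D_k$ be the number of rounds of phase $k$ in which the leader is not played.

In phase $k$, a pair containing the leader has expected regret against the leader of at least
$$-\frac{r_k(r_k+1)}{2nK}\ge-\alpha_k^2 .$$
Any other pair has expected regret against the leader of at least $\frac{K-3}{3K}-\alpha_k\ge\frac18$. Since $\alpha_k^2\tau_k\le K/256$,
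$$\mathbb E_0[R_W(T)]\ge\sum_{k=1}^P\Big(\frac{\mathbb E_0[D_k]}8-\frac K{256}\Big).$$
If $\mathbb E_0[D_k]\ge n/8$ for every $k$, this is at least $PK/256$ and we are done. Otherwise fix a phase $k$ with $\mathbb E_0[D_k]<n/8$.

**The alternatives.** For $j\ne1$, environment $j$ agrees with the base environment before phase $k$. In each round of phase $k$:

- the leader is ranked last with probability $\alpha_k$ and first otherwise;
- arm $j$ is first among the remaining arms;
- all other arms are in uniformly random order.

After phase $k$, arm $j$ is ranked first.

During phase $k$, in both environments, the leader loses to any given other arm with probability $\alpha_k$. Duels between distinct arms outside $\{1,j\}$ are fair in both. The outcome laws therefore differ only when $j$ meets another non-leader.

For a round $t$ of phase $k$, let $E_{t,j}$ be the event that $j\notin\{A_t,B_t\}$ and that $j$ has not met another non-leader earlier in the phase. This event has the same probability in environment $j$ as in the base environment. It fails for at most $2D_k+2$ values of $j$, so
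$$\frac1n\sum_{j\ne1}\Pr\nolimits_j[E_{t,j}]\ge1-\frac{2\,\mathbb E_0[D_k]+2}n\ge\frac12 .$$

In environment $j$, every pair without $j$ has expected minimum loss at least $\alpha_k/4$ during phase $k$. For pairs containing the leader, this follows from the rounds in which the leader is last. All other such pairs have expected minimum loss at least $1/4$. Averaged over $j$, the learner thus loses at least $\alpha_k\tau_k/8$ in phase $k$.

Arm $j$ loses at most $\tau_k/K\le\alpha_k\tau_k/16$ during phase $k$ and nothing afterwards. Before phase $k$ it loses at most $\sum_{i<k}\tau_i\le K\mu_k/2^{19}$. For some $j$, the expected regret is therefore at least
$$\frac{\alpha_k\tau_k}{16}-\frac{K\mu_k}{2^{19}}\ge\frac{K\mu_k}{2^{15}}\ge\frac{KP}{32}.\qquad∎$$

### 5.3 The Cost of Intransitivity

The next two proofs use the standard change of measure of Auer et al. (2002), which follows from the chain rule and Pinsker's inequality. Suppose that the duel outcomes in environments $0$ and $j$ have different laws only for pairs in a set $\mathcal P_j$. Suppose also that for each such pair the divergence $\mathrm{KL}(\text{law in }0\,\|\,\text{law in }j)$ is at most $\beta$. Let $Q_j$ count the rounds in which a pair from $\mathcal P_j$ is played. Then every $[0,1]$-valued function $X$ of the history satisfies
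$$\mathbb E_j[X]\le\mathbb E_0[X]+\sqrt{\beta\,\mathbb E_0[Q_j]/2}. \tag{5.5}$$

**Theorem 5.3.** *Let $T\ge K\ge3$ and $0\le C\le K^2T/4$. For every learner there is a sequence with intransitivity at most $C$ on which $\mathbb E[R_W(T)]=\Omega(\sqrt{C/K})$.*

*Proof.* For $C<K^3$ this follows from Theorem 5.2. Otherwise let $n$ be the largest odd number not exceeding $K$, and put $\tau=\lfloor4C/K^2\rfloor$ and $\epsilon=\frac16\sqrt{n/\tau}$.

Place $n$ arms on a circle. In each round of environment $0$, choose one of the two directions at random, and let every arm beat the next $(n-1)/2$ arms in that direction. If $K$ is even, the extra arm loses all its duels.

Environment $j$, for $j$ on the circle, modifies each of the first $\tau$ rounds with probability $\epsilon$ by letting $j$ win all its duels. After round $\tau$ it uses a ranking with $j$ first. The intransitivity is at most $\tau K^2/4\le C$.

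In environment $j$, arm $j$ has minimal loss in every round. In the first $\tau$ rounds, a pair without $j$ has expected regret at least $\epsilon(n-1)/(2K)\ge\epsilon/4$.

Only duels involving $j$ change their law, and we may take $\beta=\epsilon^2$. Apply (5.5) to the first $\tau$ rounds and average over $j$ using Jensen's inequality. The average fraction of these rounds in which $j$ is played is at most $2/n+\epsilon\sqrt{\tau/n}\le5/6$. Some $j$ therefore gives expected regret at least $\epsilon\tau/24=\Omega(\sqrt{C/K})$. ∎

### 5.4 Relation between Weak Regret and Strong Regret

The hard instances of Saha et al. (2021) hide the best arm among good arms that tie with one another. We show that instances of this type can be realised by rankings.

**Theorem 5.4.** *Let $T\ge K\ge3$. For every learner there is a sequence of rankings on which $\mathbb E[R_S(T)]=\Omega(K^{1/3}T^{2/3})$.*

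*Proof.* Call $n=\lceil K/2\rceil$ arms good and the others bad. In each round of environment $0$, the good arms receive independent uniform utilities in $[0,1]$, and the bad arms receive utility $1/4$. Arms are ranked by decreasing utility, with ties broken at random. The expected loss of a bad arm exceeds that of a good arm by $1/4$.

Let $\epsilon=\frac18(K/T)^{1/3}$. For a good arm $j$, environment $j$ changes the utility of $j$ to $0$ with probability $\frac14-\epsilon$ and to $1/(\frac32+2\epsilon)$ otherwise. Its mean remains $\frac12$, so $j$ still beats each other good arm with probability $\frac12$. It now beats each bad arm with probability $\frac34+\epsilon$. Its expected loss is thus smaller than that of every other arm by at least $\epsilon/3$. Only duels between $j$ and bad arms change their law, and we may take $\beta=10\epsilon^2$.

Let $Q=\sum_jQ_j$ count the duels between a good and a bad arm. If $\mathbb E_0[Q]\ge n/(80\epsilon^2)$, then
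$$\mathbb E_0[R_S(T)]\ge\frac{\mathbb E_0[Q]}8=\Omega(K^{1/3}T^{2/3}).$$
Otherwise apply (5.5) to the fraction of the $2T$ choices that equal $j$. Averaged over $j$, its expectation in environment $j$ is at most $\frac1n+\frac14\le\frac34$. Some $j$ then gives expected regret at least $\epsilon T/12=\Omega(K^{1/3}T^{2/3})$. ∎

Every ranking is a limit of Bradley-Terry preference matrices, and for fixed $T$ the expected regret is continuous in these matrices. The lower bound therefore also holds for adversarial Bradley-Terry utilities of unrestricted range. For that model, it answers the question of Saha et al. (2021) in the negative.

### 5.5 Von-Neumann Winner

**Theorem 5.5.** *Let $V_t$ be the better arm of the pair played in round $t$. On every sequence of rankings, Algorithm 2 satisfies $\mathbb E\sum_{t=1}^TM^t_{jV_t}\le16K^2$ for every arm $j$. Consequently, $\mathbb E[R_W^V(T)]\le16K^2$.*

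*Proof.* Fix a round. Let $w_j$ be the $p$-weight of the arms that $j$ beats, and let $w_j'$ be the $p$-weight of the arms that beat $j$. By symmetry, $\sum_jp_jw_j=\sum_jp_jw_j'$. Call this sum $s$. The expected increment of $\widetilde L(j)$ is
$$\gamma_j=w_j'-\Big(1-\frac1{2K}\Big)w_j .$$
Transitivity gives $M_{jV}\le M_{jA}$. If $B=j$ and $j$ beats $A$, then $M_{jV}=M_{jA}-1$. Hence the conditional expectation of $M_{jV}$ is at most $w_j-w_j'-q_jw_j\le-\gamma_j$. It suffices to show that $\mathbb E[\widetilde L(j)]\ge-16K^2$ after $T$ rounds.

Define
$$\Phi(\widetilde L)=\max_{\nu<\min_i\widetilde L(i)}\Big\{\nu-\sum_i\frac1{\eta^2(\widetilde L(i)-\nu)}\Big\}.$$
The maximiser is the algorithm's $\nu$. We have $\Phi(\widetilde L)\le\widetilde L(j)$ and $\Phi(0)=-2\sqrt K/\eta=-16K^2$.

Put $g_i=\widetilde L(i)-\nu=1/(\eta\sqrt{p_i})$. Since $q_i\ge\sqrt{p_i/K}$, any increment $y$ of $\widetilde L(i)$ satisfies $|y|\le1/q_i\le g_i/2$. Keeping $\nu$ fixed shows that $\Phi$ changes by at least
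$$p_iy-\frac{p_iy^2}{g_i+y}\ge p_iy-2\eta p_i^{3/2}y^2 .$$
The expected change of $\Phi$ is therefore at least
$$\sum_ip_i\gamma_i-2\eta\sum_i\frac{p_i^{3/2}(w_i+w_i')}{q_i}\ge\frac s{2K}-4\eta\sqrt K\,s=0 .$$
This proves the first claim. The second follows by averaging over $j\sim\mathbf u$, since $\mathbf u$ depends only on the fixed sequence. ∎

## 6 Discussion

In the adversarial Borda setting, bounded regret results from the combination of weak regret and transitivity within rounds. Neither suffices alone. Transitivity leaves the strong regret at order $T^{2/3}$, and unrestricted cycles force weak regret of order $\sqrt T$. No consistency between rounds is needed.

The results for rankings cover every random utility model in which each arm receives one noisy utility per round and ties are broken consistently. Examples are the Plackett-Luce and Thurstone models with adversarial parameters, since conditioning on the noise leaves a fixed sequence of rankings. As in Hilgendorf (2018), losses refer to the realised outcome matrix. The theorems do not bound a regret defined through expected Borda scores or through hidden utilities.

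We have not optimised the constants, which are large, and we make no claim about practical performance. Two gaps remain:

- For general $C$ and $T\ge K^2$, our upper and lower bounds differ by a factor of at most $O(\log^{2/3}K)$. The factor is $O(\sqrt{\log K})$ once $C\ge K^3\log K$.
- For the von-Neumann winner, the first construction in the proof of Theorem 5.2 gives a lower bound of $\Omega(K)$ when $T\ge K$. The exact order between $K$ and $K^2$ is open.

## Appendix A: Proof of Lemma 5.1

We use the elementary inequality $\log(e/x)\le4x^{-1/8}$ for $0<x\le1$. For an active arm with $x_i\le1$, it gives $z_i\le x_i^{3/4}$. For $x_i\ge1$, the three summands of $h$ give $4z_i\le\min\{x_i^{1/3},\lambda,N/x_i\}$. Also, $\pi_i\ge\frac12$ implies $x_i\ge N/4$. Hence every active arm satisfies
$$\max\{z_i^{3/2},z_i^3\}\le\rho(x_i),\qquad z_i\le\lambda,\qquad z_i\le1\ \text{ if }\pi_i\ge\tfrac12 . \tag{A.1}$$

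For an active arm $i$, write $x=x_i$ and $x'=Nf(g_i+1/q_i)$. The number $v_i$ is the average of $f$ over $[g_i,g_i+1/q_i]$. Together with (4.1) and (5.1), this gives
$$\frac{x'}N\le v_i\le p_i,\qquad\int_{x'}^xh(y)\,dy=\frac1{\kappa Nq_i}\le\frac{32}{\kappa\rho(x)} . \tag{A.2}$$

**(a)** For inactive arms all three quantities vanish. For active arms, $v_i\le p_i\le\pi_i$.

If $x'\ge\rho(x)/2$, then $v_i\ge\rho(x)/(2N)\ge8q_i$ by (5.1). Otherwise (4.1) gives
$$\frac{v_i}{q_i}\ge\kappa\int_{\rho(x)/2}^xy\,h(y)\,dy .$$
For $x\le1$, the integral is at least
$$\log\frac{\log(2e)+\frac98\log(1/x)}{1+\log(1/x)}\ge\log\frac98 .$$
For $x\ge1$, it is at least $(x/2)^2h(x)\ge\frac14$. In both cases $v_i/q_i\ge8$.

**(b)** Assume $\pi(S)>0$. The arms of $S$ with $\pi_i\ge\pi(S)/(2K)$ carry at least half of $\pi(S)$. Each of them has $x_i\ge K\pi_i/2\ge\pi(S)/4$. Therefore
$$q(S)\ge\frac1{32}\cdot\frac{\pi(S)}2\Big(\frac{\pi(S)}4\Big)^{1/8}\ge\frac{\pi(S)^{9/8}}{96}.$$

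**(c)** Since $h$ is decreasing, (A.2) gives
$$p_i-v_i\le\frac{x-x'}N\le\frac{32}{\kappa N\rho(x)h(x)}=\frac{128\,z_i}{\kappa N}.$$
The first inequality follows because $W=\varepsilon+\sum_{i\text{ active}}(p_i-v_i)$. For the second, use $\varepsilon\le1/\kappa$ and $z_i\le1+x_i$, which gives $\sum_iz_i\le K+N\le2N$.

**(d)** At the start of a stage, $x_i=N/K\ge1$. Suppose that an active arm is updated and that $x'<\zeta^2$. Since $2\zeta^2\le\zeta\le x$,
$$\int_{x'}^xh(y)\,dy\ge\zeta^2h(2\zeta^2)\ge\frac{\zeta^{-7/4}}{16}>\frac{32}\kappa\,\zeta^{-9/8}.$$
This contradicts (A.2), so $x'\ge\zeta^2$. After the update, the weights computed with the old $\nu$ sum to less than one. Renormalisation therefore increases $\nu$, and with it every weight. The claim follows by induction. ∎

## Appendix B: Proof of Lemma 5.2

Write $c=c_t$ and assume $m>0$, as otherwise there is nothing to prove. Let $r_i$ be the ranks in a ranking obtained by reversing $c$ outcomes. Put
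$$\delta_i=|\ell^i-r_i/K|,\qquad d_i=|r_i/K-m| .$$
A reversal changes two losses by $1/K$ each, so $\sum_i\delta_i\le2c/K$. Since $mK\in\{1,\dots,K-1\}$, exactly one $d_i$ is zero. The others are positive multiples of $1/K$, each occurring at most twice.

Summing an arithmetic progression gives $\frac1K\sum_j(m-r_j/K)_+=\frac12(m^2+m/K)$. Comparing with the first term of $\sigma$, and then using $K\le N$, we get
$$m^2+\frac mK\le2\sigma+\frac{4c}{K^2},\qquad\frac{Km^2+m}N\le2\sigma+4\xi . \tag{B.1}$$

By Lemma 5.1(c), it suffices to bound $\kappa\varepsilon m$ and $\frac mN\sum_{i\text{ active}}z_i$ by absolute multiples of $\sigma+\xi$.

**Inactive arms.** If $H=K$, then $\kappa\varepsilon m\le m/N\le2\sigma+4\xi$. If $H<K$, then $\kappa\varepsilon m\le1/H\le\xi$.

**Regular arms.** Call an active arm *regular* if $d_i>0$ and $\delta_i\le d_i/2$. Such an arm has $|\ell^i-m|\ge d_i/2$. Let $\omega(y)=\min\{y^{-2},y^{-1/2}\}$. This function is decreasing, and $\int_0^\infty\omega=3$.

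If $mz_i>\rho(x_i)d_i/2$, then (A.1) shows that both $z_i^{1/2}$ and $z_i^2$ are smaller than $2m/d_i$. This means $z_i<\omega(d_i/(2m))$. In either case,
$$mz_i\le\rho(x_i)\,|\ell^i-m|+m\,\omega\Big(\frac{d_i}{2m}\Big).$$
Summing and using (5.1) and (B.1), we obtain
$$\frac mN\sum_{i\text{ regular}}z_i\le32\sigma+\frac{2m}N\sum_{j\ge1}\omega\Big(\frac j{2mK}\Big)\le32\sigma+\frac{12Km^2}N\le56\sigma+48\xi .$$

**Other active arms, when $c\ge1$.** Suppose there are $n\ge1$ of them. At least $n-1$ satisfy $\delta_i>d_i/2>0$, and the $j$-th smallest of their values $d_i$ is at least $j/(2K)$. Hence $(n-1)^2/(8K)\le2c/K$, which gives $n\le5\sqrt c$.

By (B.1), $m\le\sqrt{2\sigma}+2\sqrt c/K$. Since $z_i\le\lambda$, the contribution of these arms is at most
$$\frac{5\lambda\sqrt c}N\Big(\sqrt{2\sigma}+\frac{2\sqrt c}K\Big)\le\sigma+\frac{25\lambda^2c}{2N^2}+\frac{10\lambda c}{NK}\le\sigma+13\xi .$$

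**Other active arms, when $c=0$.** The only candidate is the unique arm $i$ with $\ell^i=m$. If $\pi_i\ge\frac12$, then (A.1) and (B.1) give $mz_i/N\le m/N\le2\sigma+4\xi$.

If $\pi_i<\frac12$, the remaining arms have total $q$-weight at least $1/256$ by Lemma 5.1(b). Their losses differ from $m$ by at least $1/K$, so $1/K\le256\sigma$. Using $\lambda\le2\sqrt K$ and (B.1),
$$\frac{mz_i}N\le\frac{2m}{\sqrt K}\le m^2+\frac1K\le258\sigma .$$

Adding the contributions proves the lemma, with a constant that does not depend on $\kappa$. ∎
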